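# A Counterexample and a Short Corrected Proof for the Covert Capacity Region of Physically-Degraded Alarm Two-Way Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Erdoğan, Kann, Nosratinia and Bloch state a formula $\mathcal C$ for the covert capacity region of binary-input physically-degraded alarm two-way channels, with no shared key and with covertness measured in relative entropy. We show that this statement is false as it stands. When the users' outputs have full joint support, the keyless region is the public time-sharing region, which is in general smaller than $\mathcal C$. We then give a short proof that $\mathcal C$ is the capacity region of every channel in the class, provided the users share a secret key whose length tends to infinity, however slowly. The key selects a row of a Hadamard matrix, which interleaves two point-to-point codes. One second-moment computation then replaces sparse time-sharing, superposition coding and block Markov chaining. When the divergences in the formula are finite, we also obtain $\mathcal C$ without a key, provided covertness is required only outside an event of vanishing probability.

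## I. Introduction

A transmitter that must remain undetected can usually send only on the order of $\sqrt n$ bits in $n$ channel uses [2]. The optimal constant is known for point-to-point channels [3], [4] and for multiple-access channels [5]. For broadcast channels, time-division is sometimes optimal [6], and inner bounds with auxiliary variables are available when a long key is shared [7].

Erdoğan, Kann, Nosratinia and Bloch [1] study two-way channels on which simultaneous transmissions can raise an alarm. Their main theorem [1, Theorem 5.2] asserts that users with no key achieve a region $\mathcal C$ that improves on public time-sharing. The gain comes from hiding the transmission schedule. Their argument superimposes two codebooks on a sparse auxiliary codebook and controls four information densities at the eavesdropper. It also renews a common secret of order $n^{1/4}$ bits from block to block. We know of no other proof.

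That theorem cannot be proved as printed, because it is false. Relative entropy is infinite as soon as an alarm has positive probability, and users who agree on a schedule through a noisy channel may fail to agree. We keep the class of channels and the formula, and amend the model. We prove that

- i) the region is $\mathcal C$ if the users share any unbounded number of secret bits (Theorem 5.1);
- ii) in the exact model of [1], the region is that of public time-sharing whenever the users' outputs have full joint support (Theorem 5.2);
- iii) for finite divergences, the region is $\mathcal C$ with no key if an event of vanishing probability is exempted from the covertness constraint (Theorem 5.3).

The simplification rests on one observation. Ordinary time-sharing is set aside in [1, Section IV-A] because the information carried by the schedule stays bounded and does not concentrate. Concentration is not needed. The likelihood ratio of a schedule has a bounded second moment, so averaging over finitely many orthogonal schedules already makes it nearly constant.

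The formula $\mathcal C$ and the idea of a hidden schedule are due to [1]. Gains from secret timing go back to [8]. The closest precursor of our Lemma 4.1 is the second-moment bound of [9, Lemma 5], where one user hides in one of several disjoint windows. We apply that method to two users and overlapping orthogonal schedules. Lemma 4.2 is the point-to-point coding result of [4], which we reprove using a resolvability bound from [10], [11]. The converse follows the pattern of [3], [4], with a linear test statistic as in [12]. The counterexample uses the rectangle property familiar from communication complexity [13].

Sections II and III fix the notation and the model. Section IV proves the two lemmas behind the coding scheme. Section V states the results, and Section VI proves the first two. The Appendix proves the third, on which nothing else depends.

## II. Notation

Alphabets are finite and logarithms are natural. We write $\mathbb D$ for relative entropy, $\mathbb I$ for mutual information and $h_b$ for binary entropy. We set $\bar\lambda=1-\lambda$ and $\chi_2(P\|Q)=\sum_x (P(x)-Q(x))^2/Q(x)$.

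We use the standard bound $\mathbb D\le\chi_2$ and two other elementary facts. For random variables $A,B$ and any distribution $R$,
$$\mathbb E\,\mathbb D(P_{B|A}\|R)=\mathbb I(A;B)+\mathbb D(P_B\|R).\tag{1}$$
For any real function $T$, the Donsker–Varadhan inequality reads
$$\mathbb E_P T\le \mathbb D(P\|Q)+\log\mathbb E_Q e^{T}.\tag{2}$$

## III. Two-Way Covert Communication Model

A memoryless channel $\Gamma(y_1,y_2,z|x_1,x_2)$ has inputs $x_1,x_2\in\{0,1\}$, where $0$ means silence. User $i$ controls $X_i$ and observes $Y_i$, and the eavesdropper observes $Z$. The laws of $Y_i$ and $Z$ under inputs $(x_1,x_2)$ are $P^{(i)}_{x_1x_2}$ and $Q_{x_1x_2}$. Put
$$D_1=\mathbb D(P^{(2)}_{10}\|P^{(2)}_{00}),\quad D_2=\mathbb D(P^{(1)}_{01}\|P^{(1)}_{00}),\quad E_1=\mathbb D(Q_{10}\|Q_{00}),\quad E_2=\mathbb D(Q_{01}\|Q_{00}).$$

**Definition 3.1** (after [1]). The channel is a *physically-degraded alarm two-way channel* if the following hold.

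1. Some symbol $*$ has $Q_{11}(*)>0$ and $Q_{00}(*)=Q_{10}(*)=Q_{01}(*)=0$.
2. $Q_{10},Q_{01}\ll Q_{00}$, and $Q_{00}$ is not a convex combination of $Q_{10}$ and $Q_{01}$.
3. $D_1>E_1$ and $D_2>E_2$.

All channels below are of this kind. We take $D_1,D_2$ finite, as is implicit in [1]. Remark 6.2 removes this restriction from Theorem 5.1.

The messages $W_i\in[1;M_i]$ and a key $K\in\{0,1\}^{j_n}$ are uniform and independent. Both users know $K$, and the eavesdropper does not. The model of [1] is the case $j_n=0$. In slot $t\in[1;n]$, User $i$ sends
$$X_{it}=f_{it}(K,W_i,Y_i^{t-1}),$$
where $f_{it}$ is deterministic and public. At the end it estimates the other message from $(K,W_i,Y_i^n)$. Let $P_e$ be the probability that some estimate is wrong, and let $\widehat Q^n$ be the law of $Z^n$.

**Definition 3.2.** Fix $\delta>0$. A pair $(r_1,r_2)\in\mathbb R_+^2$ is *achievable* if some sequence of codes with $n\to\infty$ satisfies
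$$\liminf\frac{\log M_i}{\sqrt{n\delta}}\ge r_i\quad(i=1,2),\qquad P_e\to0,\qquad \limsup\mathbb D(\widehat Q^n\|Q_{00}^{\otimes n})\le\delta .$$
The *covert capacity region* is the set of achievable pairs. It is closed, by a diagonal argument.

A *collision* is a slot with $X_{1t}=X_{2t}=1$. If a collision has positive probability, then so does the symbol $*$, and $\mathbb D(\widehat Q^n\|Q_{00}^{\otimes n})=\infty$. Hence, for large $n$, **the codes in Definition 3.2 collide with probability exactly zero.**

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2(Q_{00})$. Define the zero-mean functions
$$\phi_1=Q_{10}/Q_{00}-1,\qquad \phi_2=Q_{01}/Q_{00}-1 .$$
For a fixed zero-mean $\phi$, Taylor expansion gives
$$\mathbb D\big(Q_{00}(1+\epsilon\phi)\,\|\,Q_{00}\big)=\tfrac12\epsilon^2\|\phi\|^2+O(\epsilon^3).\tag{3}$$

## IV. Preliminaries: Covert Process

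### A. Orthogonal Time-Sharing

Fix $j$ and let $n$ be a multiple of $2^{j+1}$. Write $t_0,\dots,t_j$ for the lowest binary digits of $t\in[1;n]$. For $k\in\{0,1\}^j$, define the *schedule*
$$s_t(k)=(-1)^{t_0+k_1t_1+\dots+k_jt_j}.$$
Slot $t$ belongs to User 1 if $s_t(k)=1$, and to User 2 otherwise. A nonzero linear form over $\mathbb F_2$ takes its two values equally often. So each schedule gives $n/2$ slots to each user, and two distinct schedules agree in exactly $n/2$ slots.

**Lemma 4.1.** Let $A,B\ll Q_{00}$ be distributions, $\bar Q=(A+B)/2$ and $\kappa=\chi_2(A\|\bar Q)$. Let $R_k$ be the product distribution whose $t$-th factor is $A$ if $s_t(k)=1$ and $B$ otherwise. Then $R=2^{-j}\sum_kR_k$ satisfies
$$\mathbb D(R\|Q_{00}^{\otimes n})\le n\,\mathbb D(\bar Q\|Q_{00})+2^{-j}e^{n\kappa}.$$

*Proof.* Write $A=\bar Q(1+u)$ and $B=\bar Q(1-u)$. Then $|u|\le1$, $\mathbb E_{\bar Q}u=0$ and $\mathbb E_{\bar Q}u^2=\kappa\le1$. Therefore
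$$\sum_{z^n}\frac{R_k(z^n)R_l(z^n)}{\bar Q^{\otimes n}(z^n)}=\prod_{t=1}^n\big(1+s_t(k)s_t(l)\kappa\big).$$
The product is at most $e^{n\kappa}$ if $k=l$, and equals $(1-\kappa^2)^{n/2}\le1$ otherwise. Its average over $(k,l)$ is $1+\chi_2(R\|\bar Q^{\otimes n})$. Hence $\mathbb D(R\|\bar Q^{\otimes n})\le2^{-j}e^{n\kappa}$.

Since each $R_k$ has $n/2$ factors of each kind,
$$\mathbb D(R\|Q_{00}^{\otimes n})-\mathbb D(R\|\bar Q^{\otimes n})=\mathbb E_R\sum_{t=1}^n\log\frac{\bar Q(Z_t)}{Q_{00}(Z_t)}=n\,\mathbb D(\bar Q\|Q_{00}).\qquad\blacksquare$$

### B. One User Alone

**Lemma 4.2.** Let $\mathsf C$ be a codebook of $M$ words of length $m$ with i.i.d. Bernoulli($\alpha$) entries. User $i$ sends a uniformly chosen word while the other user is silent. Suppose that, as $m\to\infty$,
$$m\alpha^2\to\beta\in(0,\infty),\qquad \frac{\log M}{m\alpha}\to\rho\in(E_i,D_i).$$
Then the other user can decode with an error probability whose mean over $\mathsf C$ tends to $0$, and $\mathbb I(\mathsf C;Z^m)\to0$.

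*Proof.* Put $w=m\alpha$, so that $w\to\infty$. Let $P_x$ and $Q_x$ be the output laws at the other user and at the eavesdropper when User $i$ sends $x$. For $V\in\{P,Q\}$, set
$$V_\alpha=(1-\alpha)V_0+\alpha V_1,\qquad L_V(x^m,v^m)=\prod_{t=1}^m\frac{V_{x_t}(v_t)}{V_0(v_t)}.$$
For the transmitted word and its output, independence across slots gives, for real $s$,
$$\mathbb E L_V^s=(1+\alpha\psi_V(s))^m\le e^{w\psi_V(s)},\tag{4}$$
where $\psi_V(s)=\mathbb E_{V_1}(V_1/V_0)^s-1=s\,\mathbb D(V_1\|V_0)+O(s^2)$ as $s\to0$.

*a) Reliability:* Fix $\gamma\in(\rho,D_i)$. The decoder looks for a unique word with $L_P\ge e^{\gamma w}$. By Markov's inequality and (4), the transmitted word fails this test with probability at most $e^{w(s\gamma+\psi_P(-s))}$. This tends to $0$ for a small fixed $s>0$, since $\gamma<D_i$.

Any other word is independent of the output, so its value of $L_P$ has mean
$$\Big(\sum_yP_\alpha(y)^2/P_0(y)\Big)^m=\big(1+\alpha^2\chi_2(P_1\|P_0)\big)^m=O(1).$$
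Some other word therefore passes the test with probability $O(Me^{-\gamma w})\to0$.

*b) Resolvability:* Let $\bar L=Q_\alpha^{\otimes m}(Z^m)/Q_0^{\otimes m}(Z^m)$. Condition on the transmitted index, its word and $Z^m$. For each other word, $L_Q$ then has mean $\bar L$. Jensen's inequality gives
$$\mathbb I(\mathsf C;Z^m)=\mathbb E\log\frac{\sum_{v=1}^M L_Q(\mathsf C(v),Z^m)}{M\bar L}\le\mathbb E\log\Big(1+\frac{L_Q}{M\bar L}\Big),$$
where the last $L_Q$ is that of the transmitted word.

For $0<s\le1$ we have $\log(1+x)\le\frac2s x^{s/2}$ for all $x\ge0$, and $\mathbb E\bar L^{-s}\le(\mathbb E\bar L^{-1})^s\le1$. By Cauchy–Schwarz and (4),
$$\mathbb I(\mathsf C;Z^m)\le\frac2s\big(M^{-s}e^{w\psi_Q(s)}\big)^{1/2}.$$
This tends to $0$ for a small fixed $s>0$, since $\rho>E_i$. $\blacksquare$

## V. Main Results

For $\lambda\in[0,1]$, let
$$c_\lambda=\sqrt{\frac{2}{\chi_2(\lambda Q_{10}+\bar\lambda Q_{01}\|Q_{00})}}=\frac{\sqrt2}{\|\lambda\phi_1+\bar\lambda\phi_2\|}.$$
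By Definition 3.1, $c_\lambda$ is finite and continuous in $\lambda$. The region claimed in [1, Theorem 5.2] is
$$\mathcal C=\bigcup_{\lambda\in[0,1]}\big\{(r_1,r_2)\in\mathbb R_+^2:\ r_1\le\lambda c_\lambda D_1,\ \ r_2\le\bar\lambda c_\lambda D_2\big\}.$$
The public time-sharing region of [1, Theorem 5.1] is the triangle
$$\mathcal C_{\rm PTS}=\Big\{(r_1,r_2)\in\mathbb R_+^2:\ \frac{\|\phi_1\|}{D_1}r_1+\frac{\|\phi_2\|}{D_2}r_2\le\sqrt2\Big\}.$$

**Theorem 5.1.** For every physically-degraded alarm two-way channel and every sequence of key lengths $j_n\to\infty$, the covert capacity region is $\mathcal C$. More precisely:

1. For $r\in\mathcal C$ and $0<\eta<1$, the pair $\eta r$ is achievable with a key length independent of $n$.
2. No pair outside $\mathcal C$ is achievable with any key lengths, including $j_n=0$.

The converse half of [1, Theorem 5.2] thus holds as printed. The achievability half does not.

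**Theorem 5.2.** Suppose in addition that $\sum_z\Gamma(y_1,y_2,z|x_1,x_2)>0$ for all $x_1,x_2,y_1,y_2$. Then the covert capacity region without a key is $\mathcal C_{\rm PTS}$. It is strictly smaller than $\mathcal C$ unless $\phi_1$ is a positive multiple of $\phi_2$.

For an explicit counterexample, take independent bits $B_1,B_2\sim\text{Bernoulli}(1/4)$ and $B_3,B_4\sim\text{Bernoulli}(1/3)$. Set
$$Y_2=X_1\oplus B_1,\qquad Y_1=X_2\oplus B_2,\qquad Z=\begin{cases}*&\text{if }X_1=X_2=1,\\ (X_1\oplus B_3,\,X_2\oplus B_4)&\text{otherwise.}\end{cases}$$
Here $D_i=\frac12\log3>\frac13\log2=E_i$, $\|\phi_i\|^2=\frac12$ and $\langle\phi_1,\phi_2\rangle=0$. So $\mathcal C$ is the quarter disc $r_1^2+r_2^2\le(\log3)^2$, whereas the keyless region is the triangle $r_1+r_2\le\log3$.

Two steps of [1, Section VI-B] account for the discrepancy. The first block uses a common secret that the keyless model does not supply. In later blocks, each user builds that secret from its own decoding, so after an error the users may follow different schedules and collide. The relative entropy in the chaining bound, whose proof is omitted there, is then infinite.

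The keyless claim can be recovered by disregarding such rare failures. Call a sequence of codes *almost covert* if there are events $G_n$, determined by the messages, the key and the channel outputs, such that
$$\mathbb P(G_n)\to1,\qquad\limsup\mathbb D(P_{Z^n|G_n}\|Q_{00}^{\otimes n})\le\delta .$$
Conditioning on $G_n$ changes the error probabilities of any detector by $o(1)$.

**Theorem 5.3.** Replace the covertness constraint in Definition 3.2 by almost covertness. Then, for every physically-degraded alarm two-way channel with $D_1,D_2<\infty$, the capacity region without a key is $\mathcal C$.

## VI. Proofs of Main Results

### A. Achievability Proof of Theorem 5.1

Fix $\lambda,\theta\in(0,1)$ and $\rho_i\in(E_i,D_i)$. Set $(a_1,a_2)=\theta\sqrt\delta\,c_\lambda(\lambda,\bar\lambda)$, so that $\frac12\|a_1\phi_1+a_2\phi_2\|^2=\theta^2\delta$. Choose a constant key length $j$ with
$$\delta':=\theta^2\delta+2^{-j}\exp\big(\|a_1\phi_1-a_2\phi_2\|^2\big)<\delta .$$
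Leaving a bounded number of slots silent, we may assume that $2^{j+1}$ divides $n$.

*a) Code construction and reliability:* Draw independent codebooks $\mathsf C_1,\mathsf C_2$ as in Lemma 4.2, with
$$m=n/2,\qquad\alpha_i=2a_i/\sqrt n,\qquad M_i=\lceil e^{\rho_ia_i\sqrt n}\rceil .$$
User $i$ sends its codeword in its own slots of the schedule $s(K)$ and listens in the others. There are no collisions, and $\mathbb EP_e\to0$ by Lemma 4.2.

*b) Covertness:* Averaged over the codebooks, $Z^n$ has the law $R$ of Lemma 4.1, with $A=Q_{00}(1+\alpha_1\phi_1)$ and $B=Q_{00}(1+\alpha_2\phi_2)$. By (1),
$$\mathbb E\,\mathbb D(\widehat Q^n\|Q_{00}^{\otimes n})=\mathbb I(\mathsf C_1,\mathsf C_2;Z^n)+\mathbb D(R\|Q_{00}^{\otimes n}).\tag{5}$$

Let $Z_{(i)}$ be the eavesdropper's outputs in the slots of User $i$. The variables $K$, $(\mathsf C_1,Z_{(1)})$ and $(\mathsf C_2,Z_{(2)})$ are independent, and $Z^n$ is a function of $(K,Z_{(1)},Z_{(2)})$. So the first term of (5) is at most $\mathbb I(\mathsf C_1;Z_{(1)})+\mathbb I(\mathsf C_2;Z_{(2)})$, which tends to $0$ by Lemma 4.2.

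For the second term, note that
$$\bar Q=Q_{00}\Big(1+\frac{a_1\phi_1+a_2\phi_2}{\sqrt n}\Big),\qquad A-\bar Q=Q_{00}\,\frac{a_1\phi_1-a_2\phi_2}{\sqrt n}.$$
Thus $n\kappa\to\|a_1\phi_1-a_2\phi_2\|^2$, and $n\,\mathbb D(\bar Q\|Q_{00})\to\theta^2\delta$ by (3). By Lemma 4.1, the limit superior of (5) is at most $\delta'$.

*c) Choice of a code:* Since $\delta'<\delta$, Markov's inequality shows that the event $\mathbb D(\widehat Q^n\|Q_{00}^{\otimes n})\le\delta$ has probability bounded away from $0$ for large $n$. The conditional mean of $P_e$ given this event therefore tends to $0$. Hence some fixed codebooks are both covert and reliable.

Their throughputs tend to $\theta c_\lambda(\lambda\rho_1,\bar\lambda\rho_2)$. We may take $\theta$ near $1$ and $\rho_i$ near $D_i$, and $c_\lambda$ is continuous on $[0,1]$. So such a pair dominates any given $\eta r$ with $r\in\mathcal C$ and $\eta<1$. If $j_n\to\infty$, every constant key length is eventually available, and closedness gives all of $\mathcal C$. $\blacksquare$

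### B. Converse Proof of Theorem 5.1

Consider codes as in Definition 3.2, with arbitrary key lengths and with $n$ large enough to exclude collisions. Put $p_{it}=\mathbb P(X_{it}=1)$ and $N_i=\sum_tp_{it}$.

**Lemma 6.1.** For $i=1,2$,
$$(1-P_e)\log M_i\le N_iD_i+\log2.\tag{6}$$
Moreover, uniformly over zero-mean unit vectors $g_1,\dots,g_n\in L^2(Q_{00})$,
$$\sum_{t=1}^n\langle g_t,\,p_{1t}\phi_1+p_{2t}\phi_2\rangle\le\sqrt{2n\delta}+o(\sqrt n).\tag{7}$$

*Proof.* The channel is memoryless and $X_{2t}$ is a function of $(K,W_2,Y_2^{t-1})$. So Fano's inequality and the chain rule give
$$(1-P_e)\log M_1-\log2\le\mathbb I(W_1;Y_2^n|K,W_2)\le\sum_t\mathbb I(X_{1t};Y_{2t}|X_{2t}).$$
By (1), applied conditionally on $X_{2t}$, the $t$-th term is at most
$$\mathbb E\,\mathbb D\big(P^{(2)}_{X_{1t}X_{2t}}\,\|\,P^{(2)}_{0X_{2t}}\big)=p_{1t}D_1 ,$$
where the equality uses the absence of collisions. This proves (6) for $i=1$, and the case $i=2$ is symmetric.

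The law of $Z_t$ is $Q_{00}(1+p_{1t}\phi_1+p_{2t}\phi_2)$, so the left side of (7) equals $\mathbb E\sum_tg_t(Z_t)$. Let $\tau=\sqrt{2\delta/n}$. Unit vectors are uniformly bounded on the support of $Q_{00}$, so $\log\mathbb E_{Q_{00}}e^{\tau g_t}=\tau^2/2+O(\tau^3)$ uniformly. Applying (2) with $T=\tau\sum_tg_t(Z_t)$ gives
$$\tau\,\mathbb E\sum_tg_t(Z_t)\le\delta+\frac{n\tau^2}{2}+o(1)=2\delta+o(1),$$
which is (7). $\blacksquare$

Write $(N_1,N_2)=N(\lambda_n,\bar\lambda_n)$ with $\lambda_n\in[0,1]$. Take every $g_t$ to be the unit vector along $\lambda_n\phi_1+\bar\lambda_n\phi_2$. Then (7) gives $N\le(1+o(1))\,c_{\lambda_n}\sqrt{n\delta}$. Along a subsequence with $\lambda_n\to\lambda$, (6) yields $r_1\le\lambda c_\lambda D_1$ and $r_2\le\bar\lambda c_\lambda D_2$. $\blacksquare$

**Remark 6.2.** If $D_i=\infty$, Theorem 5.1 holds with the bound on $r_i$ deleted from $\mathcal C$. The converse for the other user is unchanged. In Lemma 4.2, let the receiver replace each output by a uniform symbol with a small fixed probability. This makes its divergence finite and as large as desired. Maximum-likelihood decoding of the unaltered output does at least as well.

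### C. Achievability and Converse Proof of Theorem 5.2

*a) The schedule is necessarily public:* Suppose that for some $t$ neither encoder is identically zero, say
$$f_{1t}(w_1,y_1^{t-1})=1\qquad\text{and}\qquad f_{2t}(w_2,y_2^{t-1})=1 .$$
The message pair $(w_1,w_2)$ has positive probability. By full support, so does every output pair in every slot, whatever the inputs. These two histories therefore occur together with positive probability, and they produce a collision. Hence, for large $n$, every slot $t$ of a covert code has $p_{1t}=0$ or $p_{2t}=0$.

*b) Converse:* In (7), take $g_t=\phi_1/\|\phi_1\|$ if $p_{2t}=0$, and $g_t=\phi_2/\|\phi_2\|$ otherwise. By step a), this gives
$$N_1\|\phi_1\|+N_2\|\phi_2\|\le\sqrt{2n\delta}+o(\sqrt n).$$
Together with (6), it places every achievable pair in $\mathcal C_{\rm PTS}$.

*c) Achievability:* Fix $\lambda,\theta\in(0,1)$ and $\rho_i\in(E_i,D_i)$. Give the first $m_1=\lfloor\lambda n\rfloor$ slots to User 1 and the other $m_2$ slots to User 2. Apply Lemma 4.2 with
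$$\alpha_i=\frac{\theta\sqrt{2\delta/n}}{\|\phi_i\|},\qquad M_i=\lceil e^{\rho_im_i\alpha_i}\rceil .$$
By (1) and (3), the mean relative entropy tends to $\theta^2\delta$. Choose codebooks as in Section VI-A. The throughputs tend to $\theta\sqrt2\,(\lambda\rho_1/\|\phi_1\|,\ \bar\lambda\rho_2/\|\phi_2\|)$, and closedness gives all of $\mathcal C_{\rm PTS}$.

*d) Strict inclusion:* We have $\mathcal C_{\rm PTS}\subseteq\mathcal C$ by step c) and Theorem 5.1. At the point $c_\lambda(\lambda D_1,\bar\lambda D_2)\in\mathcal C$, the linear form defining $\mathcal C_{\rm PTS}$ equals
$$\sqrt2\;\frac{\lambda\|\phi_1\|+\bar\lambda\|\phi_2\|}{\|\lambda\phi_1+\bar\lambda\phi_2\|}.$$
For $0<\lambda<1$, this exceeds $\sqrt2$ unless $\phi_1$ is a positive multiple of $\phi_2$. $\blacksquare$

## Appendix: Proof of Theorem 5.3

The achievability proof compares the code with an ideal system that has no key errors, a standard device (see, e.g., [14]). The converse conditions on a good event as in [15] and uses an auxiliary channel as in [16].

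For an event $G$ of probability $p>0$, applying (1) to the indicator of $G$ gives
$$p\,\mathbb D(P_{Z^n|G}\|Q_{00}^{\otimes n})\le\mathbb D(P_{Z^n}\|Q_{00}^{\otimes n})+h_b(p).\tag{8}$$

*a) Achievability:* Start from the random code of Section VI-A. User 1 will now supply $K$ in a preamble of $\ell=\lfloor\sqrt n\rfloor$ slots, during which User 2 is silent. Choose $\beta>0$ with $\frac12\beta\|\phi_1\|^2<\delta-\delta'$, and put
$$\alpha=\sqrt{\beta/\ell},\qquad M'=\lceil e^{\rho_1\ell\alpha}\rceil .$$
Enlarge the message of User 1 to $(W_1,K,V)$, where $K\in\{0,1\}^j$ and $V\in[1;M']$. The preamble carries $(K,V)$ using an independent Bernoulli($\alpha$) codebook of $2^jM'$ words. Since $j$ is constant, Lemma 4.2 shows that the estimate $(\widehat K,\widehat V)$ of User 2 is wrong with vanishing mean probability. In the main block, User 1 follows $s(K)$ and User 2 follows $s(\widehat K)$. The limiting throughputs are unchanged.

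In the *ideal* system, User 2 follows $s(K)$ instead. Let $U$ be the eavesdropper's output during the preamble. For fixed codebooks, $U$ and $Z^n$ are then independent given $K$. The chain rule and convexity give
$$\mathbb D\big(P_{UZ^n}\|Q_{00}^{\otimes(\ell+n)}\big)\le\mathbb D(P_{Z^n}\|Q_{00}^{\otimes n})+2^{-j}\sum_k\mathbb D(P_{U|K=k}\|Q_{00}^{\otimes\ell}).$$
Average this over the codebooks. The first term has limit superior at most $\delta'$. The second tends to $\frac12\beta\|\phi_1\|^2$, by (1), (3) and Lemma 4.2 applied to the $M'$ words with a given $k$.

As in Section VI-A, we can therefore fix codebooks for which the ideal system has relative entropy at most $\delta$ and vanishing error probability, preamble errors included. The real and ideal systems coincide on $G=\{\widehat K=K\}$, and $\mathbb P(G)\to1$. So the real system is reliable. By (8), applied to the ideal system, it is also almost covert. A diagonal argument gives all of $\mathcal C$.

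*b) Reduction for the converse:* Consider reliable, almost covert codes with events $G=G_n$. For large $n$ the conditional relative entropy is finite, so almost surely $*$ does not occur on $G$. The first collision produces $*$ with probability $Q_{11}(*)$. Hence
$$\mathbb P(\text{some collision})\le\mathbb P(G^c)/Q_{11}(*)\to0 .$$
Remove from $G$ all outcomes with a collision or a decoding error. By (8), applied under the conditional law, the smaller event still witnesses almost covertness. Call it $G$ again, and put $N_i=\mathbb E[\sum_tX_{it}\mid G]$.

Let $\xi_t$ be a function of the inputs and outputs of slot $t$, with $|\xi_t|\le b$ almost surely for a constant $b$. The channel is memoryless, so
$$S=\sum_t\big(\xi_t-\mathbb E[\xi_t|X_{1t},X_{2t}]\big)$$
is a sum of martingale differences. Thus $\mathbb ES=0$ and $\mathbb ES^2\le nb^2$. By Cauchy–Schwarz,
$$\big|\mathbb E[S\mid G]\big|=\frac{|\mathbb E[S\mathbf 1_{G^c}]|}{\mathbb P(G)}\le\frac{b\sqrt{n\,\mathbb P(G^c)}}{\mathbb P(G)}=o(\sqrt n).\tag{9}$$

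*c) Weight bound:* Let $g$ be a zero-mean unit vector, extended by zero outside the support of $Q_{00}$. Apply (9) to $\xi_t=g(Z_t)$, and apply (2) to $P_{Z^n|G}$ as in Lemma 6.1. Since $G$ contains no collision, we obtain, uniformly in $g$,
$$\langle g,N_1\phi_1+N_2\phi_2\rangle=\mathbb E\Big[\sum_tg(Z_t)\,\Big|\,G\Big]+o(\sqrt n)\le\sqrt{2n\delta}+o(\sqrt n).\tag{10}$$

*d) Throughput bound:* Let $\xi_t=\log\big(P^{(2)}_{10}(Y_{2t})/P^{(2)}_{00}(Y_{2t})\big)$ if the inputs in slot $t$ are $(1,0)$, and $\xi_t=0$ otherwise. These variables are almost surely bounded because $D_1<\infty$. With $\Lambda=\sum_t\xi_t$, (9) gives
$$\mathbb E[\Lambda\mid G]=N_1D_1+o(\sqrt n).$$

Now run the same code over the channel
$$\Gamma'(y_1,y_2,z|x_1,x_2)=P^{(2)}_{0x_2}(y_2)\,\Gamma(y_1,z|x_1,x_2,y_2),$$
choosing any undefined conditional law arbitrarily. Call the resulting probability $\mathbb P'$. Under $\mathbb P'$, everything User 2 knows is independent of $W_1$. Since decoding is correct on $G$, we get $\mathbb P'(G)\le1/M_1$.

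Every collision-free outcome $\omega$ with $\mathbb P(\omega)>0$ satisfies $\mathbb P'(\omega)=\mathbb P(\omega)e^{-\Lambda(\omega)}$. Hence $\mathbb P(G)\,\mathbb E[e^{-\Lambda}\mid G]\le1/M_1$, and Jensen's inequality gives
$$\log M_1\le\mathbb E[\Lambda\mid G]-\log\mathbb P(G)=N_1D_1+o(\sqrt n).\tag{11}$$
The corresponding bound for User 2 follows by symmetry. With (10) and (11) in place of (7) and (6), the argument following Lemma 6.1 shows that the throughput pair lies in $\mathcal C$. $\blacksquare$
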